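# Stability and sensitivity of first order dominance constrained problems at almost every benchmark

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 90C34.

*Key words and phrases.* Stochastic dominance, chance constraints, Lipschitz stability, Hadamard directional differentiability, empirical approximation.

**Abstract.** We study how the optimal value of a problem with a first order stochastic dominance constraint depends on the underlying distributions. The decision set, the objective, the measurable outcome function and the law of the random data are arbitrary. Near a given benchmark we construct an explicit family of benchmarks. At almost every member with finite optimal value, this value satisfies a pointwise Lipschitz estimate and has Hadamard directional derivatives, expressed by a single dual measure. If dominance is imposed on a compact interval where the benchmark probabilities stay away from 0 and 1, the result covers all absolutely continuous directions. For Donsker classes it then yields a limit theorem for empirical optimal values. On the whole real line it holds in a log-odds distance, for any prescribed separable set of directions satisfying a continuity condition. For two classes of convex problems with compact decision sets and a constraint qualification, we obtain the derivative with no exceptional benchmarks. In general, neither the exceptional benchmarks nor the restriction on directions can be dropped.

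## 1 Introduction

A random outcome $X$ is preferred to a benchmark $Y$ in the sense of *first order stochastic dominance* when it reaches every threshold with at least the same probability. Dentcheva and Ruszczyński [11, 12] brought dominance relations into optimization as constraints. The first order model is

$$
\min f(z)\quad\text{s.t.}\quad P[g(z,V)\ge\eta]\ge P[Y\ge\eta]\ \ \text{for all }\eta\in I,\qquad z\in Z, \tag{1}
$$

where $V$ is a random vector in $\mathbb R^s$ and $I\subseteq\mathbb R$ is an interval. Unless we say otherwise, $Z$ is any nonempty set, $f:Z\to\mathbb R$ is any function, and each $g(z,\cdot)$ is Borel measurable. We ask how the optimal value reacts when the laws of $V$ and $Y$ change.

Our starting point is the work of Dentcheva, Henrion and Ruszczyński [9]. They take $I=[a,b]$, a closed convex set $Z\subseteq\mathbb R^n$ and differentiable probability functions, and they impose a constraint qualification of Robinson type. They prove a Lipschitz estimate for the localized optimal value and an upper bound for the difference quotients in smooth directions. To obtain a derivative [9, Cor. 3.8], they also assume that the solution is unique and that perturbed solutions move at a Lipschitz rate.

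Later work on first order constraints includes stability for recourse models [8] and local contamination bounds [14]. For convex models of order two and higher, Dentcheva and Römisch [10] proved Hadamard directional differentiability and a limit theorem. In general perturbation theory, exact derivatives are obtained from a regularity condition together with, for instance, convexity, Lipschitz stable solutions, second order conditions or unique multipliers; see [2, Ch. 4], [1] and [16]. The formula $\lim_{\varepsilon\downarrow0}\inf_{\varepsilon\text{-solutions}}$ for the derivative of an infimum needs no such hypotheses [5, 18], but it concerns a fixed feasible set.

Our main result, Theorem 3.7, is a formula of this last kind for the moving constraints in (1). It holds at almost every benchmark of an explicit family, provided that the optimal value is finite. It requires no constraint qualification, smoothness, continuity, convexity or compactness of the data, and solutions need not exist. On a compact interval with benchmark probabilities in $(0,1)$, it covers all absolutely continuous directions and, under a Donsker condition, gives the limit law of empirical optimal values. With a log-odds distance and the directions specified in Section 3.1, it also applies to $I=\mathbb R$, which is excluded from the quantitative results of [9]. We know of no earlier result of this generality, even for one chance constraint.

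The proof uses almost everywhere differentiability of monotone functions, due to Chabrillac and Crouzeix [6] and, in Banach spaces, to Borwein, Burke and Lewis [4]. By itself this handles only perturbations of the benchmark. To perturb the law of $V$, which is fixed and not generic, we exploit the fact that the events $\{g(z,V)\ge\eta\}$ are nested in $\eta$. When they are indexed by their probabilities, the perturbations become equicontinuous. This supplies the compactness that $Z$ lacks.

Theorem 3.7 says nothing about an individually prescribed benchmark, so it does not supersede [9] there. We therefore add two results with no exceptional set, for convex models with compact $Z$ under a constraint qualification. One shows that the upper bound of [9] is exact, without uniqueness or Lipschitz stability of solutions.

Section 2 introduces the distances and the benchmark family and treats stability. Section 3 contains the derivative formulas, the limit theorem and two counterexamples.

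## 2 Stability

For probability measures $\mu$ on $\mathbb R^s$ and $\nu$ on $\mathbb R$, put

$$
H(z,\eta)=\{v: g(z,v)\ge\eta\},\qquad G_\mu(z,\eta)=\mu(H(z,\eta)),\qquad w_\nu(\eta)=\nu([\eta,\infty)).
$$

The feasible set and the optimal value of (1) are

$$
\Phi(\mu,\nu)=\{z\in Z: G_\mu(z,\cdot)\ge w_\nu\text{ on }I\},\qquad \varphi(\mu,\nu)=\inf_{\Phi(\mu,\nu)}f,
$$

with $\inf\emptyset=+\infty$. For the nominal pair $(\mu_0,\nu_0)$ we write $G$, $w$ and $\varphi_0$. Its solution set is $\hat Z$, and

$$
\hat Z_\varepsilon=\{z\in\Phi(\mu_0,\nu_0): f(z)\le\varphi_0+\varepsilon\}.
$$

The space of bounded functions on a set $S$ is $\mathcal B(S)$. All function spaces carry the supremum norm.

Probabilities are compared on one of two scales $\ell$. A statement that names no scale holds for both.

- **Linear scale.** Here $\ell(p)=p$ and $I=[a,b]$, and we assume $0<w(b)\le w(a)<1$.
- **Log-odds scale.** Here $\ell(p)=\log\frac p{1-p}\in[-\infty,\infty]$. The benchmark and the interval are arbitrary, and $I=\mathbb R$ is allowed.

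In both cases $|p-p'|\le|\ell(p)-\ell(p')|$. The distance of $(\mu,\nu)$ from the nominal pair is

$$
\alpha(\mu,\nu)=\sup_{Z\times I}|\ell(G_\mu)-\ell(G)|+\sup_I|\ell(w_\nu)-\ell(w)|,
$$

where equal infinities are at distance zero. On the linear scale, $\alpha$ is at most twice the discrepancy distance of [9].

We now define the family of benchmarks. Fix a probability measure $\nu_*$, write $w_*=w_{\nu_*}$, and choose $0<\kappa<1/3$. On the linear scale we also require $3\kappa<\min\{w_*(b),1-w_*(a)\}$. For $\theta=(\theta_0,\theta_1,\dots)$ with $\theta_j\in[-1,1]$, let

$$
q_\theta(p)=\kappa\sum_{j\ge0}\theta_j\frac{p^j}{j!},\qquad D_\theta(p)=\ell^{-1}\big(\ell(p)+q_\theta(p)\big).
$$

On the linear scale we use the formula for $D_\theta$ only on $[w_*(b),w_*(a)]$, and extend it affinely to $D_\theta(0)=0$ and $D_\theta(1)=1$. Since $|q_\theta|,|q_\theta'|<3\kappa<1$ on $[0,1]$, the map $D_\theta$ is an increasing homeomorphism of $[0,1]$. Hence $w_{\nu_\theta}=D_\theta\circ w_*$ defines a probability measure $\nu_\theta$, and

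$$
\ell(w_{\nu_\theta})=\ell(w_*)+q_\theta\circ w_*\quad\text{on }I. \tag{2}
$$

These benchmarks have the same support and the same atom locations as $\nu_*$, and they lie within distance $3\kappa$ of it. *Almost every $\theta$* refers to independent uniformly distributed coordinates $\theta_j$.

For $h\in\mathcal B(I)$ and $K\subseteq Z$ define

$$
M(h)=\{z\in Z:\ \ell(G(z,\cdot))\ge\ell(w)+h\text{ on }I\},\qquad W_K(h)=\inf_{K\cap M(h)}f,\qquad W=W_Z .
$$

Real numbers are identified with constant functions. Each $W_K$ is nondecreasing, and $W(0)=\varphi_0$.

We say that the data are *continuous* if $Z$ is a compact metric space and $f$ and all $g(\cdot,v)$ are continuous. In that case $G_\mu(\cdot,\eta)$ is upper semicontinuous by Fatou's lemma, so the sets $\Phi(\mu,\nu)$ and $M(h)$ are compact.

The following inclusions are those of [9, (16)], written on the scale $\ell$.

**Lemma 2.1** *If $\alpha=\alpha(\mu,\nu)$ is finite, then $M(\alpha)\subseteq\Phi(\mu,\nu)\subseteq M(-\alpha)$.*

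**Proof.** At each $(z,\eta)$ we have $\ell(G_\mu)=\ell(G)+x$ and $\ell(w_\nu)=\ell(w)+y$ with $|x|+|y|\le\alpha$. The inequality $G_\mu\ge w_\nu$ is equivalent to $\ell(G)\ge\ell(w)+y-x$. ∎

The estimate of interest is

$$
|\varphi(\mu,\nu)-\varphi_0|\le L\,\alpha(\mu,\nu)\quad\text{whenever }\alpha(\mu,\nu)\text{ is sufficiently small.} \tag{3}
$$

Part (ii) below adapts Clarke's observation [7] that almost all right-hand sides give calm problems.

**Theorem 2.2**

(i) *If $\varphi_0$ is finite, then (3) holds for some $L$ if and only if $\limsup_{c\to0}|W(c)-\varphi_0|/|c|<\infty$.*

(ii) *Fix $\theta_1,\theta_2,\dots$ arbitrarily. For almost every $\theta_0$ such that $\varphi(\mu_0,\nu_\theta)$ is finite, (3) holds at $\nu_0=\nu_\theta$.*

(iii) *If the data are continuous, $\varphi_0$ is finite and (3) holds, then the solution set mapping is nonempty-valued near $(\mu_0,\nu_0)$ and upper semicontinuous at this point.*

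**Proof.** (i) Lemma 2.1 gives $W(-\alpha)\le\varphi(\mu,\nu)\le W(\alpha)$, which proves sufficiency. For small $|c|$, apply (2) with $\nu_*=\nu_0$ and $q_\theta\equiv c$. The resulting $\nu$ satisfies $\alpha(\mu_0,\nu)\le|c|$ and $\varphi(\mu_0,\nu)=W(c)$, which proves necessity.

(ii) The function $\theta_0\mapsto\varphi(\mu_0,\nu_\theta)$ is nondecreasing. It has a finite derivative almost everywhere on the interval where it is finite. Its value at $\theta_0+c/\kappa$ is $W(c)$, so (i) applies.

(iii) By (3), nearby feasible sets are nonempty, and they are compact. Suppose that $\alpha(\mu_k,\nu_k)\to0$ and that corresponding solutions $z_k$ converge to $\bar z$. Then $\bar z\in\bigcap_{c>0}M(-c)=M(0)$ by Lemma 2.1, and $f(\bar z)=\varphi_0$ by (3). Compactness of $Z$ gives upper semicontinuity. ∎

## 3 Sensitivity of the Optimal Value

### 3.1 Directions and Utility Functions

A *direction* is a pair $(\gamma,\sigma)\in\mathcal B(Z\times I)\times\mathcal B(I)$. Consider probability measures $\mu_k,\nu_k$ and numbers $t_k\downarrow0$ such that

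$$
\ell(G_{\mu_k})=\ell(G)+t_k\gamma_k,\qquad \ell(w_{\nu_k})=\ell(w)+t_k\sigma_k,\qquad \|\gamma_k-\gamma\|+\|\sigma_k-\sigma\|\to0. \tag{4}
$$

We abbreviate $\Phi_k=\Phi(\mu_k,\nu_k)$ and $\varphi_k=\varphi(\mu_k,\nu_k)$. We write $\varphi'(\gamma,\sigma)=\Delta$ if $(\varphi_k-\varphi_0)/t_k\to\Delta$ for every sequence satisfying (4). This is the Hadamard directional derivative.

On the linear scale, finite signed measures $\gamma,\sigma$ are identified with the functions $\gamma(H(z,\eta))$ and $\sigma([\eta,\infty))$. Perturbations $\mu_0+t\gamma$, $\nu_0+t\sigma$ within the probability measures, as in [9], then satisfy (4).

Call $\gamma\in\mathcal B(Z\times I)$ *rank continuous* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $z,\eta,\eta'$,

$$
|G(z,\eta)-G(z,\eta')|\le\delta\quad\Longrightarrow\quad|\gamma(z,\eta)-\gamma(z,\eta')|\le\varepsilon. \tag{5}
$$

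This condition involves no continuity in $z$. The rank continuous functions form a closed subspace $\mathcal R$, which does not depend on the benchmark.

For $\gamma\in\mathcal R$, the rule $G(z,\eta)\mapsto\gamma(z,\eta)$ defines a uniformly continuous function on $G(z,I)\subseteq[0,1]$. Extend it by continuity to the closure of this set, affinely across the gaps, and by constants beyond the extreme points. We obtain $R_z\gamma\in C[0,1]$ with

$$
\gamma(z,\eta)=(R_z\gamma)(G(z,\eta)).
$$

The map $R_z$ is linear and $\|R_z\gamma\|\le\|\gamma\|$. The corresponding space of benchmark directions is

$$
\mathcal E=\{B\circ w:\ B\in C[0,1]\}\subseteq\mathcal B(I).
$$

It is isometric to $C(\operatorname{cl}w(I))$ and hence closed.

**Lemma 3.1**

(i) *For $\gamma\in\mathcal R$, the family $\{R_z\gamma:z\in Z\}$ is equicontinuous.*

(ii) *For every separable set $\mathcal T\subseteq\mathcal R$ there is a totally bounded pseudometric $d$ on $Z$ for which all maps $z\mapsto R_z\gamma$, $\gamma\in\mathcal T$, are uniformly continuous.*

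(iii) *On the linear scale, the finite signed measures $\gamma\ll\mu_0$ form a separable subspace of $\mathcal R$, and the finite signed measures $\sigma\ll\nu_0$ belong to $\mathcal E$.*

**Proof.** (i) Take $\varepsilon,\delta$ from (5) and put $C=2\|\gamma\|/\delta$. Then

$$
|R_z\gamma(p)-R_z\gamma(p')|\le\varepsilon+C|p-p'|
$$

for $p,p'\in\operatorname{cl}G(z,I)$. By affine interpolation, the same bound holds when $p$ and $p'$ lie in the closure of one gap. Splitting an arbitrary interval into at most three parts gives the bound $3\varepsilon+C|p-p'|$ on all of $[0,1]$, uniformly in $z$.

(ii) Let $(\gamma^j)_{j\ge1}$ be dense in $\mathcal T$ and set

$$
d(z,z')=\sum_j2^{-j}\min\{1,\|R_z\gamma^j-R_{z'}\gamma^j\|\}.
$$

Each summand is totally bounded by (i) and the Arzelà–Ascoli theorem, so $d$ is totally bounded. The maps $z\mapsto R_z\gamma^j$ are uniformly continuous, and so are their uniform limits.

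(iii) For $\eta<\eta'$ we have $H(z,\eta')\subseteq H(z,\eta)$, and the difference of these sets has $\mu_0$-measure $G(z,\eta)-G(z,\eta')$. Thus absolute continuity implies (5). The subspace is a continuous image of the separable space $L^1(\mu_0)$. In the same way, $\sigma([\eta,\infty))$ is a uniformly continuous function of $w(\eta)$. ∎

Only nearly active constraints matter to first order. We call a bounded family $(h_z)_{z\in Z}$ in $\mathcal B(I)$ a *profile* of $(\gamma,\sigma)$ if for every $\varepsilon>0$ there is $c>0$ such that

$$
|G(z,\eta)-w(\eta)|\le c\quad\Longrightarrow\quad|\sigma(\eta)-\gamma(z,\eta)-h_z(\eta)|\le\varepsilon .
$$

One profile is $h_z=\sigma-\gamma(z,\cdot)$. For $\gamma\in\mathcal R$, Lemma 3.1(i) shows that $h_z=\sigma-(R_z\gamma)\circ w$ is another.

**Lemma 3.2** *Assume (4), let $(h_z)$ be a profile of $(\gamma,\sigma)$, and let $\varepsilon>0$. For all large $k$ and all $z\in Z$,*

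$$
z\in M(t_k(h_z+\varepsilon))\ \Longrightarrow\ z\in\Phi_k\ \Longrightarrow\ z\in M(t_k(h_z-\varepsilon)).
$$

**Proof.** At $(z,\eta)$, the three conditions read $\ell(G)\ge\ell(w)+t_kx$, where $x$ equals

$$
h_z(\eta)+\varepsilon,\qquad \sigma_k(\eta)-\gamma_k(z,\eta),\qquad h_z(\eta)-\varepsilon,
$$

respectively. Take $c$ corresponding to $\varepsilon/2$. For large $k$, these three numbers are in nonincreasing order wherever $|G-w|\le c$. Elsewhere $|\ell(G)-\ell(w)|>c$. The three numbers are uniformly bounded, so for large $k$ all three conditions are equivalent there to $G>w$. ∎

We also recall the dual objects of [9], on the linear scale. A *utility function* is a function $u(y)=\lambda((-\infty,y])$, where $\lambda$ is a finite nonnegative measure on $[a,b]$. We write $\int h\,du$ for $\int h\,d\lambda$. For signed measures $\gamma,\sigma$, Fubini's theorem gives

$$
\int\big(\sigma-\gamma(z,\cdot)\big)\,du=\int u(y)\,\sigma(dy)-\int u(g(z,v))\,\gamma(dv). \tag{6}
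$$

Let $Z\subseteq\mathbb R^n$ be convex, with $f$ and $g(\cdot,v)$ defined on $\mathbb R^n$. We call the problem *smooth at* $\hat z\in\hat Z$ if $w$ is continuous on $[a,b]$ and, for $z$ near $\hat z$, the function $f$ is continuously differentiable, $G(z,\cdot)$ is continuous, and $\nabla_zG$ exists and is jointly continuous. Put

$$
\Gamma=G(\hat z,\cdot)-w,\qquad Jy=\langle\nabla_zG(\hat z,\cdot),y\rangle\in C[a,b].
$$

The set $\hat U(\hat z)$ consists of the utility functions satisfying the optimality conditions

$$
\int\Gamma\,du=0,\qquad \langle\nabla f(\hat z),z-\hat z\rangle\ge\int J(z-\hat z)\,du\quad\text{for all }z\in Z. \tag{7}
$$

The *differential uniform dominance condition* of [9, 12] requires, in addition, that $\Gamma+J(z^1-\hat z)>0$ on $[a,b]$ for some $z^1\in Z$. It implies that $\hat U(\hat z)$ is nonempty and bounded [9, Thm. 3.1, Rem. 3.2].

### 3.2 Upper and Lower Bounds

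We now reduce perturbations of both distributions to perturbations of the benchmark alone. Let $d$ be a totally bounded pseudometric on $Z$, and let $K^\delta=\{z:d(z,K)<\delta\}$. Let $\mathcal F\subseteq\mathcal B(I)$ be a closed subspace containing the constants, and let $\Lambda:\mathcal F\to\mathbb R$ be continuous.

**Definition 3.3** *Let $\varphi_0$ be finite. A set $K\subseteq Z$ is* critical *if $W_K(-c)\le\varphi_0$ for all $c>0$. The problem is $(d,\mathcal F,\Lambda)$-*regular *if*

$$
W_{K^\delta}(th)=\varphi_0+t\Lambda(h)+o(t)\qquad(t\downarrow0) \tag{8}
$$

*for every critical $K$, every $\delta>0$ and every $h\in\mathcal F$.*

The set $Z$ is critical, so (8) applies to $W$. Taking $h=\pm1$ in Theorem 2.2(i), we see that regularity implies (3).

**Theorem 3.4** *Let the problem be $(d,\mathcal F,\Lambda)$-regular. Suppose that $(\gamma,\sigma)$ has a profile $(h_z)$ in $\mathcal F$ such that $z\mapsto h_z$ is uniformly continuous for $d$. Then*

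$$
\varphi'(\gamma,\sigma)=\lim_{\varepsilon\downarrow0}\ \inf_{z\in\hat Z_\varepsilon}\Lambda(h_z). \tag{9}
$$

*If the data are continuous and $d$ is the metric of $Z$, the right-hand side equals $\min_{z\in\hat Z}\Lambda(h_z)$.*

**Proof.** Denote the right-hand side of (9) by $\Delta$. It is finite, because $\{h_z\}$ is relatively compact in $\mathcal F$.

We use the following observation twice. Let $(z_j)$ be a $d$-Cauchy sequence with $z_j\in M(-c_j)$, $c_j\to0$ and $f(z_j)\to\varphi_0$. Then every tail of the sequence is critical, and $h_{z_j}$ converges to some $h\in\mathcal F$. For every $\varepsilon>0$ there are a tail $K$ and $\delta>0$ such that

$$
\|h_z-h\|\le\varepsilon\quad\text{for all }z\in K^\delta. \tag{10}
$$

Fix a sequence satisfying (4).

*Upper bound.* Choose $z_j\in\hat Z_{1/j}$ with $\Lambda(h_{z_j})\to\Delta$, and pass to a Cauchy subsequence. Its limit function $h$ satisfies $\Lambda(h)=\Delta$. By (10) and Lemma 3.2,

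$$
K^\delta\cap M(t_k(h+2\varepsilon))\subseteq\Phi_k
$$

for large $k$. Hence (8) gives $\limsup_k(\varphi_k-\varphi_0)/t_k\le\Lambda(h+2\varepsilon)$. As $\varepsilon\downarrow0$, this bound tends to $\Delta$.

*Lower bound.* Pass to a subsequence along which the quotients tend to their lower limit. We have $\alpha_k:=\alpha(\mu_k,\nu_k)=O(t_k)$, so $\varphi_k\to\varphi_0$ by (3). Choose $z_k\in\Phi_k\subseteq M(-\alpha_k)$ with $f(z_k)\le\varphi_k+t_k^2$. Pass to a Cauchy subsequence, and let $h$, $K$, $\delta$ now belong to this sequence.

By Lemma 3.2, $z_k\in M(t_k(h-2\varepsilon))$ for large $k$. Thus $\varphi_k+t_k^2\ge W(t_k(h-2\varepsilon))$. Using (8) and letting $\varepsilon\downarrow0$, we obtain

$$
\liminf_k(\varphi_k-\varphi_0)/t_k\ge\Lambda(h).
$$

It remains to compare $\Lambda(h)$ with $\Delta$. Relation (8), applied to the zero function, gives $W_{K^\delta}(0)=\varphi_0$. Hence $K^\delta$ meets $\hat Z_{\varepsilon'}$ for every $\varepsilon'>0$. By (10),

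$$
\Delta\le\sup\{\Lambda(h'):h'\in\mathcal F,\ \|h'-h\|\le\varepsilon\}.
$$

Letting $\varepsilon\downarrow0$ gives $\Delta\le\Lambda(h)$, which proves (9).

For continuous data, the compact sets $\hat Z_\varepsilon$ decrease to $\hat Z$, and $z\mapsto\Lambda(h_z)$ is continuous. This gives the last assertion. ∎

### 3.3 Almost Every Benchmark

The next lemma is a version of the theorem of Borwein, Burke and Lewis [4]. We derive the form needed here from the result of [6]: *a real function on $\mathbb R^m$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.*

**Lemma 3.5** *Let $Q:C[0,1]\to[-\infty,\infty]$ be nondecreasing. For almost every $\theta$, one of the following holds:*

(a) *$Q$ is identically $+\infty$ or identically $-\infty$ near $q_\theta$;*

(b) *$Q(q_\theta)$ is finite, and there is a positive linear functional $\lambda$ such that $Q(q_\theta+tB)=Q(q_\theta)+t\lambda(B)+o(t)$ as $t\downarrow0$, for every $B\in C[0,1]$.*

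**Proof.** The map $\theta\mapsto q_\theta$ is continuous for the product topology. If $q$ is a boundary point of $\{Q=+\infty\}$, then by monotonicity $q+c$ is an interior point for every $c>0$. Thus the boundary is a closed set that meets each line $q+\mathbb R$ at most once. The same holds for $\{Q=-\infty\}$. By Fubini's theorem in $\theta_0$, almost every $\theta$ satisfies either (a) or

$$
q_\theta\in O:=\operatorname{int}\{|Q|<\infty\}.
$$

Define $Q^+(q)=\inf_{c>0}Q(q+c)$. This function is nondecreasing and upper semicontinuous, hence Borel. It satisfies $Q\le Q^+\le Q(\cdot+c)$ for $c>0$, and it is locally bounded on $O$.

Let $\Theta_m$ be the set of $\theta$ with $q_\theta\in O$ for which the limits

$$
\lambda(\pi)=\lim_{j\to\infty}j\,[Q^+(q_\theta+\pi/j)-Q^+(q_\theta)]
$$

exist, are finite and are additive in $\pi$, on the polynomials of degree at most $m$ with rational coefficients. These are countably many conditions, so $\Theta_m$ is Borel.

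Fix $\theta_{m+1},\theta_{m+2},\dots$. The truncation of $Q^+(q_\theta)$ to $[-N,N]$ is nondecreasing in $(\theta_0,\dots,\theta_m)\in\mathbb R^{m+1}$, because the monomials are nonnegative on $[0,1]$. By [6] it is differentiable almost everywhere. Near a point with $q_\theta\in O$, the truncation has no effect for large $N$. Fubini's theorem now shows that almost every $\theta$ with $q_\theta\in O$ belongs to every $\Theta_m$.

Fix such a $\theta$. The additive map $\lambda$ is nonnegative on nonnegative polynomials, so $|\lambda(\pi)|\le\lambda(1)\|\pi\|$. It therefore extends to a positive linear functional on $C[0,1]$. Given $B$ and $\varepsilon>0$, choose rational polynomials $\pi_\pm$ with

$$
B-2\varepsilon\le\pi_-\le B-\varepsilon,\qquad B+\varepsilon\le\pi_+\le B+2\varepsilon .
$$

Put $j=\lceil1/t\rceil$. Since $jt\to1$, we have $\pi_-/j+t\varepsilon/2\le tB\le\pi_+/j$ for small $t$. Hence

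$$
Q^+(q_\theta+\pi_-/j)\le Q(q_\theta+tB)\le Q^+(q_\theta+\pi_+/j).
$$

As $\varepsilon$ is arbitrary, $Q(q_\theta+tB)=Q^+(q_\theta)+t\lambda(B)+o(t)$. The choice $B=0$ gives $Q^+(q_\theta)=Q(q_\theta)$, and (b) follows. ∎

We apply the lemma to countably many localized value functions at once. Their derivatives are then identified by the touching argument familiar from envelope theorems [17].

**Proposition 3.6** *Let $d$ be a totally bounded pseudometric on $Z$. For almost every $\theta$ such that $\varphi(\mu_0,\nu_\theta)$ is finite, the problem with $\nu_0=\nu_\theta$ is $(d,\mathcal E,\Lambda)$-regular with a positive linear functional $\Lambda$.*

**Proof.** For each $j\ge1$, choose a finite cover of $Z$ by sets of diameter less than $1/j$. Let $\mathcal S$ be the countable family consisting of these sets and of $Z$. For $S\in\mathcal S$ and $q\in C[0,1]$, put

$$
Q_S(q)=\inf\{f(z):\ z\in S,\ \ \ell(G(z,\cdot))\ge\ell(w_*)+q\circ w_*\text{ on }I\}.
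$$

These functions are nondecreasing and do not depend on $\theta$. Fix $\theta$ for which the alternative of Lemma 3.5 holds for all of them and $\varphi_0=\varphi(\mu_0,\nu_\theta)$ is finite.

Since $D_\theta$ is a homeomorphism, $\mathcal E=\{B\circ w_*:B\in C[0,1]\}$. By (2),

$$
W_S(B\circ w_*)=Q_S(q_\theta+B).
$$

For $S=Z$, case (b) must hold. Therefore $W(th)=\varphi_0+t\Lambda(h)+o(t)$ for all $h\in\mathcal E$, where $\Lambda$ is positive and linear, and hence continuous.

Let $K$ be critical and $\delta>0$. Take the cover with $1/j<\delta$. Its members that meet $K$ cover $K$ and are contained in $K^\delta$. Since there are finitely many, one of them, say $S$, satisfies $W_S(-c)\le\varphi_0$ for arbitrarily small $c>0$. Also $W_S(0)\ge\varphi_0$. These two inequalities exclude case (a) for $Q_S$. Thus

$$
W_S(th)=W_S(0)+t\Lambda_S(h)+o(t),\qquad h\in\mathcal E,
$$

with $\Lambda_S$ linear. Taking $h=-1$ gives $W_S(0)=\varphi_0$.

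Now $W_S\ge W$ implies $\Lambda_S\ge\Lambda$ on $\mathcal E$. Both functionals are linear, so they coincide. The inequalities $W\le W_{K^\delta}\le W_S$ yield (8). ∎

We can now state the main result.

**Theorem 3.7** *Let $Z$, $f$ and $\mu_0$ be arbitrary, let each $g(z,\cdot)$ be Borel, and let $\mathcal T\subseteq\mathcal R$ be separable. For almost every $\theta$ such that $\varphi(\mu_0,\nu_\theta)$ is finite, the following holds at $\nu_0=\nu_\theta$. The estimate (3) is valid, and there is a finite nonnegative measure $\lambda$ on $[0,1]$ such that*

$$
\varphi'(\gamma,B\circ w)=\lim_{\varepsilon\downarrow0}\ \inf_{z\in\hat Z_\varepsilon}\int_{[0,1]}(B-R_z\gamma)\,d\lambda \tag{11}
$$

*for all $\gamma\in\mathcal T$ and $B\in C[0,1]$. On the linear scale, one null set of $\theta$ serves for all finite signed measures $\gamma\ll\mu_0$ and $\sigma\ll\nu_\theta$.*

**Proof.** Take $d$ from Lemma 3.1(ii); it does not depend on $\theta$. Proposition 3.6 gives regularity, and hence (3). By the Riesz theorem, $\Lambda(B\circ w)=\int B\,d\lambda$ for a finite nonnegative measure $\lambda$. Apply Theorem 3.4 to the profile $h_z=(B-R_z\gamma)\circ w$. The last assertion follows from Lemma 3.1(iii). ∎

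The measure $\lambda$ weights probability levels, as do the rank dependent utilities of [13]. If $a=b$, problem (1) has a single chance constraint. Varying $\theta_0$ and $w_*(a)$, we see that the conclusion on the linear scale then holds for Lebesgue almost every probability level with finite optimal value.

To illustrate the case $I=\mathbb R$, let $g(z,v)=\langle z,v\rangle$ with $0\notin Z\subseteq\mathbb R^s$, and let $\mu_0$ have full support. Consider $\mu_t=(1-t)\mu_0+t\mu_1$, where $\mu_1\ll\mu_0$ is a probability measure supported in the ball of radius $N$ about the origin. Every half-space meeting this ball contains an open unit ball whose center has norm at most $N+1$. Its $\mu_0$-measure is therefore at least some $p_N\in(0,1/2)$. Consequently,

$$
\gamma=\frac{G_{\mu_1}-G}{G(1-G)}
$$

equals $-1/(1-G)$ where $G<p_N$, and equals $1/G$ where $G>1-p_N$. Together with the proof of Lemma 3.1(iii), this shows that $\gamma\in\mathcal R$. For fixed $N$ it depends continuously on $d\mu_1/d\mu_0\in L^1(\mu_0)$, so these directions, over all $N$, form a separable set. Finally, $\ell(G_{\mu_t})=\ell(G)+t\gamma+O(t^2)$ uniformly on the log-odds scale. Thus (11) covers all such contaminations of the unrelaxed linear model.

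For continuous data, the derivative takes the expected utility form (6), with one utility function common to all solutions.

**Corollary 3.8** *On the linear scale, let the data be continuous, and let $w_*$ be continuous and strictly decreasing on $[a,b]$. For almost every $\theta$ such that the problem with $\nu_0=\nu_\theta$ is feasible, there is a utility function $\hat u$ with*

$$
\varphi'(\gamma,\sigma)=\min_{\hat z\in\hat Z}\int\big(\sigma-\gamma(\hat z,\cdot)\big)\,d\hat u \tag{12}
$$

*for all $\gamma\in C(Z\times[a,b])$ and $\sigma\in C[a,b]$. If $Z\subseteq\mathbb R^n$ is convex, then $\hat u\in\hat U(\hat z)$ for every solution $\hat z$ at which the problem is smooth.*

**Proof.** Here $\mathcal E=C[a,b]$. Apply Proposition 3.6 with the metric of $Z$, and write $\Lambda(h)=\int h\,d\hat u$. Theorem 3.4 with $h_z=\sigma-\gamma(z,\cdot)$ gives (12).

Let the problem be smooth at $\hat z$. For $t\in[0,1]$ we have $\hat z\in M(t\Gamma)\subseteq M(0)$, so $\Lambda(\Gamma)=0$. For $z\in Z$, $\varepsilon>0$ and small $t>0$, the point $\hat z+t(z-\hat z)$ belongs to $M(t(J(z-\hat z)-\varepsilon))$. Hence $\langle\nabla f(\hat z),z-\hat z\rangle\ge\Lambda(J(z-\hat z)-\varepsilon)$, and (7) follows. ∎

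### 3.4 Empirical Approximations

Let $(V_i,Y_i)$ be independent copies of a pair $(V,Y)$ with marginals $\mu_0$ and $\nu_\theta$. The dependence between $V$ and $Y$ is arbitrary. Let $\mu_N,\nu_N$ be the empirical marginals. Weak convergence $\rightsquigarrow$ is understood as in [21], so the optimal value need not be measurable. The passage from a derivative to a limit law is the delta method of Shapiro [20].

**Corollary 3.9** *On the linear scale, let $\{H(z,\eta):z\in Z,\ \eta\in[a,b]\}$ be a $\mu_0$-Donsker class. For almost every $\theta$ with finite optimal value,*

$$
\sqrt N\,\big(\varphi(\mu_N,\nu_N)-\varphi_0\big)\rightsquigarrow\Delta(\mathbb G,\mathbb S).
$$

*Here $\Delta(\gamma,B\circ w)$ is the right-hand side of (11), and $(\mathbb G,\mathbb S)$ is the Gaussian limit of $\sqrt N(G_{\mu_N}-G,\ w_{\nu_N}-w)$.*

*If, in addition, the assumptions of Corollary 3.8 hold, each $g(z,V)$ is atomless and $\hat Z=\{\hat z\}$, then the limit is centered normal with variance $\operatorname{Var}[\hat u(Y)-\hat u(g(\hat z,V))]$.*

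**Proof.** Both empirical processes are asymptotically tight. By the multivariate central limit theorem, they converge jointly to a tight centered Gaussian pair. The paths of a tight Gaussian process are almost surely uniformly continuous for its standard deviation semimetric [21, Ex. 1.5.10]. Since

$$
\operatorname{Var}[\mathbb G(z,\eta)-\mathbb G(z,\eta')]\le|G(z,\eta)-G(z,\eta')|,
$$

we have $\mathbb G\in\mathcal R$ almost surely. Likewise $\mathbb S\in\mathcal E$. By tightness, $\mathbb G$ is concentrated on a closed separable set $\mathcal T\subseteq\mathcal R$, which does not depend on $\theta$. Apply Theorem 3.7 to this set.

The normalized error is a deterministic function $F_N$ of the pair of empirical processes. By (11), $F_N(x_N)\to\Delta(x)$ whenever $x_N$ lies in the domain of $F_N$ and $x_N\to x\in\mathcal T\times\mathcal E$, also along subsequences. Under this condition, the extended continuous mapping theorem [21, Thm. 1.11.1] gives the asserted convergence.

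Under the additional assumptions, $(z,\eta)\mapsto\mathbf 1_{H(z,\eta)}$ is continuous into $L^2(\mu_0)$ by dominated convergence. Hence $\mathbb G$ has continuous paths. Using (12) in place of (11) gives the limit $\int(\mathbb S-\mathbb G(\hat z,\cdot))\,d\hat u$. It is centered normal, and Fubini's theorem gives its variance. ∎

Half-spaces form a Donsker class for every $\mu_0$. For $g(z,v)=\langle z,v\rangle$, the first assertion therefore needs no assumption on $Z\subseteq\mathbb R^s$, $f$ or $\mu_0$. Integer decisions, fixed costs and discrete distributions are all included.

### 3.5 Convex Models

We now fix the benchmark. The Lagrangian of (1) need not be convex even if the feasible set is convex, and this is why [9] assumes Lipschitz stable solutions. The next two theorems avoid that assumption. Only the nominal problem has to be convex in them.

The first uses the convexity of the individual constraint sets and no concavity of the functions that describe them, a viewpoint taken for optimality conditions in [15].

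**Theorem 3.10** *On the linear scale, let the data be continuous, let $Z\subseteq\mathbb R^n$ and $f$ be convex, and let the problem be feasible. Assume the differential uniform dominance condition at every solution. Assume also that the sets $C_\eta=\{z\in\mathbb R^n:G(z,\eta)\ge w(\eta)\}$, $\eta\in[a,b]$, are convex. Then, for all $\gamma\in C(Z\times[a,b])$ and $\sigma\in C[a,b]$,*

$$
\varphi'(\gamma,\sigma)=\min_{\hat z\in\hat Z}\ \max_{u\in\hat U(\hat z)}\int\big(\sigma-\gamma(\hat z,\cdot)\big)\,du .
$$

**Proof.** For $\hat z\in\hat Z$, let $\mathcal A=\{\eta:\Gamma(\eta)=0\}$ and $\bar y=z^1-\hat z$. Then $J\bar y>0$ on the compact set $\mathcal A$. For $h\in C[a,b]$ put

$$
\Lambda_{\hat z}(h)=\inf\{\langle\nabla f(\hat z),y\rangle:\ y\in\mathbb R_+(Z-\hat z),\ Jy\ge h\text{ on }\mathcal A\}.
$$

A large multiple of $\bar y$ satisfies the inequality strictly. Lagrangian duality under Slater's condition [2, Thm. 2.165] gives $\Lambda_{\hat z}(h)=\max_{u\in\hat U(\hat z)}\int h\,du$. In particular, $\Lambda_{\hat z}$ is Lipschitz continuous.

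Fix a sequence satisfying (4), and use the profile $h_z=\sigma-\gamma(z,\cdot)$.

*Upper bound.* This part follows [9, Thm. 3.4]. Let $\hat z\in\hat Z$, and let $y$ be feasible in the definition of $\Lambda_{\hat z}(h_{\hat z}+4\varepsilon)$. Then $Jy>h_{\hat z}+3\varepsilon$ on a neighborhood of $\mathcal A$, and $\Gamma$ is bounded away from zero outside it. Hence $\hat z+t_ky\in M(t_k(h_{\hat z}+2\varepsilon))$ for large $k$. Lemma 3.2 gives $\hat z+t_ky\in\Phi_k$. Minimizing over $y$ and letting $\varepsilon\downarrow0$, we obtain

$$
\limsup_k(\varphi_k-\varphi_0)/t_k\le\Lambda_{\hat z}(h_{\hat z})\quad\text{for every }\hat z\in\hat Z.
$$

*Lower bound.* Along a subsequence attaining the lower limit, let solutions $z_k$ of the perturbed problems converge to a point $\hat z$. This point is feasible by Lemma 2.1 and optimal by the upper bound. Write $h=h_{\hat z}$. By Lemma 3.2, $z_k\in M(t_k(h-\varepsilon))$ for large $k$. For $\eta\in\mathcal A$ define

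$$
z_k^\eta=z_k-t_k\,\frac{h(\eta)-2\varepsilon}{(J\bar y)(\eta)}\,\bar y .
$$

The mean value theorem and the continuity of $\nabla_zG$ give, uniformly on $\mathcal A$,

$$
G(z_k^\eta,\eta)=G(z_k,\eta)-t_k(h(\eta)-2\varepsilon)+o(t_k)\ge w(\eta)+t_k\varepsilon+o(t_k).
$$

Thus $z_k^\eta\in C_\eta$ for all $\eta\in\mathcal A$ and large $k$. Since $C_\eta$ is convex and $G(\hat z,\eta)=w(\eta)$, it follows that $\langle\nabla_zG(\hat z,\eta),z_k^\eta-\hat z\rangle\ge0$. This says that $y_k=(z_k-\hat z)/t_k$ satisfies $Jy_k\ge h-2\varepsilon$ on $\mathcal A$. By convexity of $f$,

$$
(\varphi_k-\varphi_0)/t_k\ge\langle\nabla f(\hat z),y_k\rangle\ge\Lambda_{\hat z}(h-2\varepsilon).
$$

Letting $\varepsilon\downarrow0$ proves the formula and shows that the minimum is attained. ∎

The sets $C_\eta$ are convex if $g$ is continuous and jointly quasi-concave and $\mu_0$ has an $r$-concave density with $r\ge-1/s$, which is the setting of [9, Thm. 3.3]. If $r>-1/s$, then $G(\cdot,\eta)$ is even $r/(1+rs)$-concave [3, 19]. Hence $G(\cdot,\eta)^{-\beta}$ is convex for some $\beta>0$ independent of $\eta$, where $0^{-\beta}=+\infty$. In this case we can also drop smoothness and the compact interval. After a change of scale, the argument is the classical one for convex programs; compare [2, Thm. 4.24].

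**Theorem 3.11** *Let the data be continuous, let $Z\subseteq\mathbb R^n$ and $f$ be convex, and let the problem be feasible. Assume that $G(\cdot,\eta)^{-\beta}$ is convex on $Z$ for some $\beta>0$ and all $\eta\in I$. Then (3) holds if and only if $M(c)\ne\emptyset$ for some $c>0$.*

*In that case $\Lambda(h)=\lim_{t\downarrow0}(W(th)-\varphi_0)/t$ defines a continuous sublinear functional on $\mathcal B(I)$, and*

$$
\varphi'(\gamma,\sigma)=\min_{\hat z\in\hat Z}\Lambda\big(\sigma-\gamma(\hat z,\cdot)\big)
$$

*for every direction such that $z\mapsto\gamma(z,\cdot)\in\mathcal B(I)$ is continuous.*

**Proof.** Necessity follows from Theorem 2.2(i). Assume that $M(c)\neq\emptyset$ for some $c>0$. By Theorem 3.4, it suffices to prove regularity for the Euclidean metric and $\mathcal F=\mathcal B(I)$, with $\Lambda$ sublinear.

The constraints with $w(\eta)\in\{0,1\}$ occur only on the log-odds scale. They do not depend on $h$ and define a compact convex set $Z_0\subseteq Z$. For $\eta$ in the remaining set $I_0$, put

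$$
p_\eta(x)=\ell^{-1}\big(\ell(w(\eta))+x\big),\qquad T_\eta(p)=\frac{w(\eta)^{-\beta}-p^{-\beta}}{\beta\,w(\eta)^{-\beta-1}p_\eta'(0)},\qquad\psi_\eta=T_\eta\circ p_\eta .
$$

Then $\psi_\eta(0)=0$, $\psi_\eta'(0)=1$ and

$$
(\log\psi_\eta')'=p_\eta''/p_\eta'-(\beta+1)\,p_\eta'/p_\eta .
$$

On the log-odds scale, the two quotients equal $1-2p_\eta$ and $1-p_\eta$. On the linear scale they equal $0$ and $1/p_\eta$, and $1/p_\eta\le2/w(b)$ for small $|x|$. In both cases $\psi_\eta(x)=x+O(x^2)$, uniformly in $\eta\in I_0$.

Define

$$
\tilde M(h)=\{z\in Z_0:T_\eta(G(z,\eta))\ge h(\eta)\text{ for all }\eta\in I_0\},\qquad\tilde W(h)=\inf_{\tilde M(h)}f .
$$

Since $T_\eta$ is strictly increasing, $\tilde M(0)=M(0)$. Moreover, for $h\in\mathcal B(I)$, $\varepsilon>0$ and small $t>0$,

$$
\tilde M(t(h+\varepsilon))\subseteq M(th)\subseteq\tilde M(t(h-\varepsilon)). \tag{13}
$$

The functions $T_\eta(G(\cdot,\eta))$ are concave. Hence $\tilde M$ has a convex graph and $\tilde W$ is convex. By (13), $\tilde M(c')\neq\emptyset$ for some $c'>0$, so $\tilde W$ is bounded near $0$. Its directional derivative $\Lambda$ at $0$ is therefore sublinear and continuous.

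Let $K$ be critical and $\delta>0$. For small $t$, (13) gives

$$
W_{K^\delta}(th)\ge\tilde W(t(h-\varepsilon))\ge\varphi_0+t\Lambda(h-\varepsilon).
$$

For the converse, choose $z_j\in K\cap M(-1/j)$ with $f(z_j)\le\varphi_0+1/j$. A cluster point $\hat z$ lies in $\hat Z\cap\operatorname{cl}K$. Choose $\tau>0$ and $z'\in\tilde M(\tau(h+\varepsilon))$ with $f(z')\le\varphi_0+\tau(\Lambda(h+\varepsilon)+\varepsilon)$. For small $t$, the point $\hat z+(t/\tau)(z'-\hat z)$ lies in $K^\delta\cap\tilde M(t(h+\varepsilon))$. By (13) and the convexity of $f$,

$$
W_{K^\delta}(th)\le\varphi_0+t(\Lambda(h+\varepsilon)+\varepsilon).
$$

Letting $\varepsilon\downarrow0$ gives (8). ∎

### 3.6 Two Counterexamples

Both examples use the linear scale with $[a,b]=[0,1]$, the uniform distribution $\nu_*$ on $[-1,2]$, and $\kappa<1/9$. They rely on the familiar device of a logarithmic oscillation. Let $m(x)=x(2+\sin\log x)$ for $x>0$ and $m(0)=0$, so that $0<m'<4$ on $(0,\infty)$.

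**Example 3.12** *Exceptional benchmarks occur even for $C^\infty$ functions $f,g$, a unique solution and the differential uniform dominance condition.*

Let $\mu_0=\nu_0=\nu_*$, $z=(x,y)\in[-\frac12,\frac12]\times[-1,1]$ and $f(z)=x$. With $\rho=\rho(y)=\frac18e^{-1/y^2}$ and $\rho(0)=0$, put

$$
g(z,v)=\frac{v+x-\rho}{1-\rho-m(\rho)}.
$$

Then $3G(z,\eta)=2-\eta+x-(1-\eta)\rho+\eta\,m(\rho)$. Let $\nu_t$ arise from $\nu_0$ by moving mass $t/3$ uniformly from $[0,1]$ to $[1,2]$, so that $3w_{\nu_t}(\eta)=2-\eta+t\eta$. The dominance constraint becomes

$$
x\ge\max\{\rho,\ t-m(\rho)\}.
$$

At $t=0$ the only solution is $(0,0)$, and the differential uniform dominance condition holds with $z^1=(\frac12,0)$. For small $t>0$, the optimal value $\varphi_t$ solves $\varphi_t+m(\varphi_t)=t$. Hence

$$
\varphi_t/t=1/(3+\sin\log\varphi_t)
$$

oscillates between $1/4$ and $1/2$.

Adding a small constant to $w$ only translates $x$, so the failure persists. Thus the single parameter $\theta_0$, which suffices for stability in Theorem 2.2, does not suffice for differentiability.

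**Example 3.13** *In a direction with a singular part, the derivative can fail to exist for every $\theta$.*

Let $\mu_0$ be uniform on $[0,1]$, $z=(x,y)\in[0,1]\times[0,\frac12]$ and $f(z)=x+m(y)/20$. Put $g(z,v)=\mathbf 1\{v\le x\}$ for $v\ne2$, and $g(z,2)=y$. For every $\theta$, the function $w=w_{\nu_\theta}$ is smooth on $[0,1]$ and satisfies $w'\le-2/9$.

For $\mu_t=(1-t)\mu_0+t\delta_2$, where $\delta_2$ is the unit mass at $2$, the constraint reads

$$
(1-t)x\ge\max\{w(0)-t,\ w(y)\}.
$$

Since $m'/20<2/9$, the optimal $y_t$ for small $t$ is determined by $w(y_t)=w(0)-t$. Therefore

$$
\varphi(\mu_t,\nu_\theta)=\frac{w(0)-t}{1-t}+\frac{m(y_t)}{20}.
$$

The point $y_t$ depends continuously on $t$, and $y_t/t\to1/|w'(0)|$. Hence $m(y_t)/t$ has no limit, and neither has the difference quotient of the optimal value.

## References

[1] K. Bai and J.J. Ye, Directional derivative of the value function for parametric set-constrained optimization problems, arXiv:2311.03604, 2023.

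[2] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] C. Borell, Convex set functions in $d$-space, *Period. Math. Hungar.* 6 (1975) 111–136.

[4] J.M. Borwein, J.V. Burke and A.S. Lewis, Differentiability of cone-monotone functions on separable Banach space, *Proc. Amer. Math. Soc.* 132 (2004) 1067–1076.

[5] J. Cárcamo, A. Cuevas and L.-A. Rodríguez, Directional differentiability for supremum-type functionals: statistical applications, *Bernoulli* 26 (2020) 2143–2175.

[6] Y. Chabrillac and J.-P. Crouzeix, Continuity and differentiability properties of monotone real functions of several real variables, *Math. Programming Stud.* 30 (1987) 1–16.

[7] F.H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.* 1 (1976) 165–174.

[8] M. Claus and R. Schultz, Lipschitzian properties and stability of a class of first-order stochastic dominance constraints, *SIAM J. Optim.* 25 (2015) 396–415.

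[9] D. Dentcheva, R. Henrion and A. Ruszczyński, Stability and sensitivity of optimization problems with first order stochastic dominance constraints, *SIAM J. Optim.* 18 (2007) 322–337. Statement numbers refer to WIAS Preprint 1206.

[10] D. Dentcheva and W. Römisch, Stability and sensitivity of stochastic dominance constrained optimization models, *SIAM J. Optim.* 23 (2013) 1672–1688.

[11] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM J. Optim.* 14 (2003) 548–566.

[12] D. Dentcheva and A. Ruszczyński, Semi-infinite probabilistic optimization: first order stochastic dominance constraints, *Optimization* 53 (2004) 583–601.

[13] D. Dentcheva and A. Ruszczyński, Inverse stochastic dominance constraints and rank dependent expected utility theory, *Math. Program.* 108 (2006) 297–311.

[14] J. Dupačová and M. Kopa, Robustness of optimal portfolios under risk and stochastic dominance constraints, *European J. Oper. Res.* 234 (2014) 434–441.

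[15] J.B. Lasserre, On representations of the feasible set in convex optimization, *Optim. Lett.* 4 (2010) 1–5.

[16] M. Meitz and A. Shapiro, Minimax asymptotics, arXiv:2504.11269, 2025.

[17] P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets, *Econometrica* 70 (2002) 583–601.

[18] H.D. Nguyen, J. Westerhout and X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153, 2026.

[19] A. Prékopa, *Stochastic Programming*, Kluwer, Dordrecht, 1995.

[20] A. Shapiro, Asymptotic analysis of stochastic programs, *Ann. Oper. Res.* 30 (1991) 169–186.

[21] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
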